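\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\clock}{\mathsf{clock}}
\newcommand{\deq}{\triangleq}
\newcommand{\defn}[1]{\textbf{#1}}

\title{On a direct proof of the SC-relaxed equivalence for weak memory concurrency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A weak memory model can be specified by saying which store each load
returns, or by axioms on the order of memory accesses. Horn and Kroening
showed that, on release and acquire events, their relaxed sequential
consistency semantics agrees with three axioms of Alglave et al. Their proof
passes through five propositions and two auxiliary notions of read
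consistency. We prove the same theorem from the definitions with a single
case distinction, and without assuming that executions are finite. We also
give short proofs of their two accompanying results: a least fixed point
reduction for finitely generated programs, and an encoding of the memory
axioms with quadratically many constraints per memory location. Our proof of
the latter uses no assumption about release and acquire semantics.
\end{abstract}

\section{Introduction}

On a machine with weak memory, an execution of a concurrent program need not
be an interleaving of its threads. Verification tools therefore often
describe executions by partial orders, and leave the search for a faulty one
to a SAT/SMT solver. To trust such a tool, one needs to know that its
ordering constraints capture the intended semantics. This paper is about how
little it takes to prove one such correspondence.

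On the semantic side are the pomsets of Pratt~\cite{P1986} and
Gischer~\cite{G1988}, whose downward-closed sets give a model of Concurrent
Kleene Algebra~\cite{HMSW2011}. On the side of tools are the memory axioms
of Alglave et al.~\cite{AMSS2012}, which Alglave, Kroening and
Tautschnig~\cite{AKT2013} turned into a cubic-size encoding for bounded
model checking. Horn and Kroening~\cite{HK2015} connected the two. Their
central result, the \emph{SC-relaxed equivalence}~\cite[Theorem~3]{HK2015},
characterizes a partial order semantics of release and acquire events by the
synchronizes-with, write-coherence and from-read axioms. From it they
derived a quadratic-size encoding, which Hadarean, Horn and
King~\cite{HHK2015} later wrote out and studied experimentally.

The simplest earlier proof of the equivalence that we know is the original
one. It introduces weak and strong read consistency, uses finiteness to
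obtain certain least upper bounds, and then relates these notions to the
axioms~\cite[Propositions~6--10]{HK2015}. We work instead with the picture
that a load sits after the store it reads and before all later stores. This
picture is familiar from axiomatic treatments of sequential consistency,
e.g.~\cite{A2012}, and the case distinction we use is the one by which Horn
and Kroening show that acquires and releases are
comparable~\cite[Proposition~6]{HK2015}. Our observation is that the same
case distinction also exhibits the required least upper bound, as a greatest
element. Its existence then needs no separate argument, and read consistency
can be dropped altogether.

We take the equivalence to be the main theorem of~\cite{HK2015}, and also
treat the other two results listed as contributions there:
\begin{enumerate}
\item We prove the \emph{SC-relaxed equivalence} on release/acquire events
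with no intermediate proposition, for finite and infinite executions alike
(Theorem~\ref{thm:main}).
\item We prove that the from-read constraints of~\cite{AKT2013} can be
replaced by \emph{at most $2N^2$ constraints per memory location}, where $N$
bounds the number of accesses to a location (Theorem~\ref{thm:encoding}).
The idea of one new variable per read is from~\cite[Theorem~4]{HK2015}. Our
correctness proof assumes no memory axiom, so the restriction to
release/acquire events made there is not needed.
\item We obtain the \emph{least fixed point
reduction}~\cite[Theorem~2]{HK2015} for finitely generated programs $\cX$
and $\cY$, where $\cY$ has no empty execution, by a shorter form of the
original counting argument (Theorem~\ref{thm:lfp}).
\end{enumerate}

After fixing notation (\S\ref{sec:strings}), we deal with least fixed points
(\S\ref{sec:lfp}) and then with weak memory (\S\ref{sec:sc}). These two
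sections can be read independently. No proof relies on a result
of~\cite{HK2015}.

\section{Partial-string theory}
\label{sec:strings}

This section collects the definitions that we need from~\cite{HK2015}, which
build on~\cite{P1986,G1988,E2002}.

\begin{definition}[Partial string]
A \defn{partial string} $x$ consists of a set $E_x$ of events, a labelling
$\alpha_x \colon E_x \to \Gamma$ by an alphabet $\Gamma$, and a partial
order $\preceq_x$ on $E_x$, with strict part $\prec_x$. Its \defn{size}
$|x|$ is the number of its events. The partial string without events is
written $\bot$.
\end{definition}

\begin{definition}[Composition and refinement]
The \defn{concurrent composition} $x \parallel y$ is the disjoint union of
$x$ and $y$, with events renamed if necessary. The \defn{sequential
composition} $x ; y$ in addition places every event of $x$ before every
event of $y$. We let $\Join$ stand for either operator. We say that $x$
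\defn{refines} $y$, written $x \sqsubseteq y$, if some bijection from $E_y$
to $E_x$ is monotonic and preserves labels.
\end{definition}

Refinement is reflexive and transitive, and it preserves size. Composition
adds sizes and, up to renaming, is associative with unit $\bot$. It is also
monotonic: if two bijections witness $x \sqsubseteq x'$ and
$y \sqsubseteq y'$, their union witnesses
$x \Join y \sqsubseteq x' \Join y'$.

\begin{definition}[Program]
A \defn{program} is a set of finite partial strings that contains all
refinements of its members. It is \defn{elementary} if it consists of the
refinements of the members of a finite nonempty set. For programs $\cX$ and
$\cY$, the program $\cX \Join \cY$ consists of the refinements of all
$x \Join y$ with $x \in \cX$ and $y \in \cY$.
\end{definition}

\section{Least fixed point reduction}
\label{sec:lfp}

We first show that inclusion between two iterated elementary programs can be
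checked after a bounded number of unfoldings.

\begin{definition}[Iteration]
For a program $\cP$, let $\cP^{\Join}$ be the least fixed point, under
inclusion, of $\cX \mapsto \{\bot\} \cup (\cP \Join \cX)$. Let
$\cP^{0 \cdot \Join} \deq \{\bot\}$ and
$\cP^{(k+1) \cdot \Join} \deq \cP \Join \cP^{k \cdot \Join}$.
\end{definition}

As usual, $\cP^{\Join} = \bigcup_{k \ge 0} \cP^{k \cdot \Join}$: the union
is a fixed point because $\Join$ distributes over unions, and by induction
every fixed point contains each $\cP^{k \cdot \Join}$. By induction and
monotonicity, $\cP^{k \cdot \Join}$ consists of the refinements of the
products $p_1 \Join \cdots \Join p_k$ with all $p_i \in \cP$.

\begin{theorem}[Least fixed point reduction]
\label{thm:lfp}
Let $\cX$ and $\cY$ be elementary programs with $\bot \notin \cY$. Let
$\ell_\cX$ be the largest size of a member of $\cX$, let $\ell_\cY$ be the
smallest size of a member of $\cY$, and let
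$n \deq \lfloor \ell_\cX / \ell_\cY \rfloor$. Then
$\cX^{\Join} \subseteq \cY^{\Join}$ if and only if
$\cX \subseteq \bigcup_{k=0}^{n} \cY^{k \cdot \Join}$.
\end{theorem}
\begin{proof}
Suppose $\cX^{\Join} \subseteq \cY^{\Join}$. Each $x \in \cX$ lies in
$\cX^{\Join}$, so it refines some $y_1 \Join \cdots \Join y_k$ with all
$y_i \in \cY$. Then
$k\,\ell_\cY \le |y_1| + \cdots + |y_k| = |x| \le \ell_\cX$, and so
$k \le n$.

Conversely, suppose that every member of $\cX$ refines a product of members
of $\cY$. By monotonicity and associativity, so does every product of
members of $\cX$. By transitivity, so does every member of $\cX^{\Join}$.
\qed
\end{proof}

\section{Relaxed sequential consistency}
\label{sec:sc}

We now turn to the main theorem. From here on, the label of an event says
whether it is a load or a store, which memory location it accesses, and
whether it is synchronizing. A synchronizing load is an \defn{acquire} and a
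synchronizing store is a \defn{release}. In particular, no event is both.
The registers and values that labels also carry in~\cite{HK2015} play no
role.

The next three definitions are taken
from~\cite[Definitions~11--13]{HK2015}, and are stated with respect to
release/acquire events, as the theorem requires.

\begin{definition}[SC-relaxed]
A set $\cX$ of partial strings is \defn{SC-relaxed} if, in each $x \in \cX$
and on each memory location, the releases form a chain under $\preceq_x$ and
every acquire is comparable with every release.
\end{definition}

\begin{definition}[Memory axioms]
A \defn{read-from function} on $x$ assigns to each acquire $l$ a release
$\rf(l)$ on the same location. The three axioms are:
\begin{itemize}
\item \defn{synchronizes-with}: $\rf(l) \preceq_x l$ for every acquire $l$;
\item \defn{write-coherence}: the releases on each location form a chain
under $\preceq_x$;
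\item \defn{from-read}: $\rf(l) \prec_x w$ implies $l \preceq_x w$, for
every acquire $l$ and release $w$ on the same location.
\end{itemize}
\end{definition}

\begin{definition}[History]
The \defn{history} $\cH_x(l)$ of an acquire $l$ is the set of releases $w$
on the location of $l$ with $w \preceq_x l$. We write
$s = \bigvee \cH_x(l)$ to say that $s$ is the least upper bound of this set
in $\langle E_x, \preceq_x \rangle$.
\end{definition}

\begin{example}
Let $w_1 \prec_x w_2 \prec_x w_3$ be the releases on some location, and let
$\rf(l) = w_2$. The axioms force $w_2 \prec_x l \prec_x w_3$. Hence
$\cH_x(l) = \{w_1, w_2\}$, whose greatest element is $\rf(l)$. A second
acquire that reads from $w_2$ lies in the same gap, and may be concurrent
with $l$.
\end{example}

The general case is no harder than this example.

\begin{theorem}[SC-relaxed equivalence]
\label{thm:main}
Let $\cX$ be a program or, more generally, any set of possibly infinite
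partial strings, each with a read-from function. The following are
equivalent:
\begin{enumerate}
\item[(a)] $\cX$ is SC-relaxed, and $\rf(l) = \bigvee \cH_x(l)$ for every
$x \in \cX$ and acquire $l \in E_x$.
\item[(b)] Every $x \in \cX$ satisfies the synchronizes-with,
write-coherence and from-read axioms on its release/acquire events.
\end{enumerate}
\end{theorem}
\begin{proof}
Both (a) and (b) include write-coherence, so assume it. Fix $x \in \cX$ and
an acquire $l \in E_x$, put $s \deq \rf(l)$, and let $w$ range over the
releases on the location of $l$.

Assume (a). Since $l$ is an upper bound of $\cH_x(l)$ and $s$ is the least
one, $s \preceq_x l$. If $s \prec_x w$, then $w \notin \cH_x(l)$ because $s$
is an upper bound, so $l \preceq_x w$ by comparability. This gives (b).

Assume (b). By write-coherence, $w \preceq_x s$ or $s \prec_x w$. Since
$l \ne w$, the other two axioms turn this into
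\[
  w \preceq_x s \preceq_x l \qquad\text{or}\qquad l \prec_x w .
\]
So $l$ is comparable with every $w$, and every $w \in \cH_x(l)$ falls under
the first alternative. As $s$ belongs to $\cH_x(l)$, it is the greatest
element of this set, and hence its least upper bound. This gives (a). \qed
\end{proof}

\begin{remark}
In~\cite{HK2015}, read-from functions and histories are first defined for
all loads and stores, and are then used with respect to release/acquire
events (see Propositions~6 and~9 there). This restriction is necessary.
Consider a chain $s \prec_x u \prec_x l$ of a release, a non-synchronizing
store and an acquire on one location, with $\rf(l) = s$. It satisfies (b),
but a history that included $u$ would have least upper bound $u$. The
convention $\bigvee \emptyset = \bot$ of~\cite{HK2015} makes no difference:
with or without it, (a) fails whenever a history is empty.
\end{remark}

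It remains to treat the quadratic-size encoding. Horn and Kroening obtain it
as a consequence of the equivalence. We work directly on the cubic-size
formula, of which we need only the following description~\cite[\S5]{AKT2013}.

\begin{definition}[Cubic-size encoding]
\label{def:cubic}
Consider finitely many symbolic reads and writes, not necessarily
synchronizing. Each such event $e$ has a Boolean guard $g(e)$ and a variable
$\clock_e$ that ranges over the natural numbers. Let
\[
  c_{ee'} \deq \bigl( (g(e) \wedge g(e')) \Rightarrow
  \clock_e < \clock_{e'} \bigr).
\]
Each read $r$ comes with two sets $U_r$ and $V_r$ of writes on its location.
For $w \in U_r$, a Boolean variable $\sel_{wr}$ says that $r$ reads from
$w$. The \defn{cubic-size encoding} is $\Psi \wedge \bigwedge_r F_r$, where
\[
  F_r \deq \bigwedge_{w \in U_r,\ w' \in V_r,\ w \ne w'}
  \bigl( (\sel_{wr} \wedge c_{ww'}) \Rightarrow c_{rw'} \bigr)
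\]
collects the \defn{from-read constraints} of $r$, and the quantifier-free
formula $\Psi$ collects all other constraints.
\end{definition}

In~\cite[\S5.3]{AKT2013}, $V_r$ consists of the writes of other threads, but
our argument allows any $U_r$, $V_r$ and $\Psi$. Adding $g(w')$ to the
premises in $F_r$ gives an equivalent formula, since $c_{rw'}$ holds when
$g(w')$ is false.

Let $\tau_w$ be the integer term `if $g(w)$ then $\clock_w$ else $-1$'. For
each read $r$, take a new integer variable $t_r$ and put
\[
  G_r \deq \bigwedge_{w \in U_r} ( \sel_{wr} \Rightarrow t_r \le \tau_w )
  \ \wedge \bigwedge_{w' \in V_r} ( t_r < \tau_{w'} \Rightarrow c_{rw'} ).
\]
If conditional terms are not available, each conjunct splits into two
according to the guard. Up to guards, the second group of conjuncts is the
contrapositive of the constraint \textbf{SUP} in~\cite{HHK2015}. The proof
below amounts to one step of Fourier--Motzkin elimination: removing $t_r$
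pairs each conjunct of the first group with each conjunct of the second.

\begin{theorem}[Quadratic-size encoding]
\label{thm:encoding}
In the setting of Definition~\ref{def:cubic}, $F_r$ is equivalent to
$\exists t_r .\, G_r$ for every read $r$. Hence the quantifier-free formula
$\Psi \wedge \bigwedge_r G_r$ is equisatisfiable with the cubic-size
encoding. On a location with at most $N$ accesses, the formulas $G_r$ have
at most $2N^2$ conjuncts in total.
\end{theorem}
\begin{proof}
Fix the values of all original variables. If $g(w')$ is false, then
$c_{rw'}$ holds. If $g(w')$ is true, then $c_{ww'}$ is equivalent to
$\tau_w < \tau_{w'}$. So $F_r$ says that
\begin{equation}
\label{eq:fr}
  (\sel_{wr} \wedge \tau_w < \tau_{w'}) \Rightarrow c_{rw'}
  \qquad \text{for all } w \in U_r \text{ and } w' \in V_r ,
\end{equation}
where the instances with $w = w'$ are vacuous.

If $G_r$ holds, the premise of~\eqref{eq:fr} gives
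$t_r \le \tau_w < \tau_{w'}$, and hence $c_{rw'}$. Conversely,
assume~\eqref{eq:fr}. Among the $w \in U_r$ for which $\sel_{wr}$ holds,
choose one with least $\tau_w$ and set $t_r \deq \tau_w$. The first group of
$G_r$ holds by minimality, and the second by~\eqref{eq:fr} for this $w$. If
there is no such $w$, any $t_r$ above all the $\tau_{w'}$ satisfies $G_r$.

Equisatisfiability follows because $t_r$ occurs only in $G_r$. Finally, each
of the at most $N$ reads on the location contributes
$|U_r| + |V_r| \le 2N$ conjuncts. \qed
\end{proof}

The read-from and write-coherence constraints of~\cite{AKT2013} are indexed
by single accesses or pairs of accesses to a location. The three memory
axioms therefore take $O(N^2)$ partial order constraints per location, which
is the bound of~\cite[Theorem~4]{HK2015}. Constraints for program order and
fences, whose number is not governed by $N$, stay unchanged in $\Psi$. Where
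from-read constraints are imposed on several independent families of clocks,
the theorem applies to each family in turn.

\section{Concluding remarks}

Both sides of the SC-relaxed equivalence say that the releases on a location
form a chain, and that each acquire lies in the gap just after the release
it reads. Once this is seen, neither finiteness nor an intermediate
consistency condition is needed. The quadratic-size encoding has a separate
explanation, namely that one variable per read can stand between the two
writes in a from-read constraint. Our bound concerns formula size only.
Hadarean et al.~\cite{HHK2015} prove the same exponential lower bound on
DPLL($\mathcal{T}$) proofs for their cubic and quadratic encodings of one
concurrency problem, and we make no claim about solver performance.

\begin{thebibliography}{9}

\bibitem{P1986}
Pratt, V.: Modeling concurrency with partial orders.
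Int. J. Parallel Program. \textbf{15}(1) (1986) 33--71

\bibitem{G1988}
Gischer, J.L.: The equational theory of pomsets.
Theor. Comput. Sci. \textbf{61} (1988) 199--224

\bibitem{HMSW2011}
Hoare, T., M\"oller, B., Struth, G., Wehrman, I.:
Concurrent Kleene algebra and its foundations.
J. Log. Algebr. Program. \textbf{80}(6) (2011) 266--296

\bibitem{AMSS2012}
Alglave, J., Maranget, L., Sarkar, S., Sewell, P.:
Fences in weak memory models (extended version).
Form. Methods Syst. Des. \textbf{40}(2) (2012) 170--205

\bibitem{AKT2013}
Alglave, J., Kroening, D., Tautschnig, M.:
Partial orders for efficient bounded model checking of concurrent software.
In: CAV. LNCS 8044, Springer (2013). Section numbers refer to
arXiv:1301.1629

\bibitem{HK2015}
Horn, A., Kroening, D.:
On partial order semantics for SAT/SMT-based symbolic encodings of weak
memory concurrency. In: FORTE. LNCS 9039, Springer (2015). Statement numbers
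refer to arXiv:1504.00037

\bibitem{HHK2015}
Hadarean, L., Horn, A., King, T.:
A concurrency problem with exponential DPLL($\mathcal{T}$) proofs.
arXiv:1506.01602 (2015)

\bibitem{A2012}
Alglave, J.: A formal hierarchy of weak memory models.
Form. Methods Syst. Des. \textbf{41}(2) (2012) 178--210

\bibitem{E2002}
\'Esik, Z.: Axiomatizing the subsumption and subword preorders on finite and
infinite partial words. Theor. Comput. Sci. \textbf{273} (2002) 225--248

\end{thebibliography}

\end{document}
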